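# Sample complexity of high-dimensional deconvolution with locally dependent non-negative noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the additive model $Z=X+Y$ on $\mathbb R_+^d$ when the law of $Y$ is known and the dimension $d$ is arbitrary. The law of $X$ is unrestricted. We estimate its joint survival function on the unit cube, with a tolerance $\gamma$ on the argument and $\varepsilon$ on the value. The noise has a dependency graph of bounded degree. It is ordinary smooth of order $\alpha$, in the sense of a lower bound on its Laplace transform and two conditions on its marginal densities.

For every $d$ and all small $\gamma,\varepsilon$, we determine the logarithm of the minimax sample size up to constant factors. At a single point, it grows roughly like $d$, then like $\sqrt d$, and then stops growing, at the level $\gamma^{-\alpha}\log(1/\varepsilon)$. Uniformity over the cube costs a factor $d$ in the sample size. Hence uniformly consistent estimation in Lévy distance is possible if and only if $n/d\to\infty$, as without noise. The minimax rate is $(\log\log n/\log n)^{1/\alpha}$ when $(\log n)^2\le d\le n^{1-\delta}$. The dimension-free bound fails for Gaussian or Laplace noise, and it can fail under long-range dependence.

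## 1 Introduction

### 1.1 Statistical model and motivations

We observe $n$ independent copies $Z_1,\dots,Z_n$ of
$$Z=X+Y,\tag{1}$$
where $X$ and $Y$ are independent random vectors in $\mathbb R_+^d$ and the law of $Y$ is known. One may think of $d$ lifetimes, each recorded with a delay. Our target is the joint survival function
$$S(t):=\mathbb P\big(X^{(1)}\ge t_1,\dots,X^{(d)}\ge t_d\big).$$

In dimension one, optimal deconvolution rates go back to Fan [1991]; see Dattner et al. [2011] for distribution functions. Multivariate densities are treated by Comte and Lacour [2013], Lepski and Willer [2019] and Scricciolo [2026], among others. In these works $d$ is fixed. Results for growing $d$ concern structured targets, such as sparse covariance matrices [Belomestny et al., 2019] or finite mixtures [Kalavasis et al., 2026].

For non-negative variables, convolution is triangular in the Laguerre basis. Mabon [2017] exploits this for $d=1$, and Dussap [2019] for any fixed $d$ and possibly dependent noise coordinates. Under a condition of order $(\alpha_1,\dots,\alpha_d)$ on the Laplace transform of $Y$, Dussap gives the rate $n^{-1/(1+\sum_j2\alpha_j/s_j)}$ for densities of smoothness $(s_1,\dots,s_d)$. The degrees of ill-posedness add up over the coordinates, just as for two-sided noise. This raises two questions. Does non-negativity bring any statistical gain? Must the cost of the noise keep growing with the dimension?

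We answer both for the survival function. Theorem 2.4 gives upper and lower bounds on the sample size that match on the logarithmic scale, jointly in the dimension and the accuracy, for locally dependent ordinary smooth noise. Beyond an explicit dimension, more noisy coordinates do not change the order of this logarithm. With Gaussian or Laplace noise, the same task requires $\exp(cd^{1/3})$ observations.

The closest earlier results concern *population recovery*, where $X\in\{0,1\}^d$. If each bit is independently kept with a small probability $p$ and erased otherwise, the probability of a given string can be estimated from $\varepsilon^{-O(1/p)}$ observations, whatever $d$. This is optimal for $d\gtrsim p^{-2}\log(1/\varepsilon)$, whereas independent bit flips require $\exp(cd^{1/3})$ observations. See Polyanskiy et al. [2017] and De et al. [2017], who build on Moitra and Saks [2013].

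We borrow two tools from this area. The first is the Poisson smoothing of Orlitsky et al. [2016], applied to erasures by Polyanskiy et al. The second is the use of polynomials with a multiple zero for lower bounds, as in De et al. Our $\sqrt d$ regime reflects approximate inclusion–exclusion [Linial and Nisan, 1990].

The results on erasures reduce to the study of one binomial count. In model (1) there is no such reduction: arbitrarily many coordinates of $X$ may lie arbitrarily close to the threshold, and the noise coordinates are dependent. The main new step is Proposition 2.3. It shows that a suitably damped deconvolution kernel has second moment at most one in every dimension, on a complex disc of parameters of radius of order $\gamma^\alpha$.

**Outline of the paper.** Section 2 presents the estimator and the main theorem. Section 3 examines the assumptions of local dependence and non-negativity. The proofs are in Section 4.

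### 1.2 Preliminary on sample complexity

Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$ and $[d]=\{1,\dots,d\}$. We write $\|\cdot\|$ for the total variation norm of a signed measure, and $\hat h(s)=\int_0^\infty e^{-sv}h(v)\,dv$. For $J\subseteq[d]$, let $Y_J=(Y^{(j)})_{j\in J}$ and $G_J(s)=\mathbb E\,e^{-s\cdot Y_J}$.

**Definition 1.1.** An estimator $\tilde S$ is *$(\gamma,\varepsilon)$-accurate at $t$* if
$$S(t+\gamma\mathbf 1)-\varepsilon\le\tilde S(t)\le S(t-\gamma\mathbf 1)+\varepsilon .$$
Let $n_d(\gamma,\varepsilon)$ be the smallest $n$ for which some estimator is accurate at $t$ with probability at least $3/4$, for every $t\in[0,1]^d$ and every law of $X$ on $\mathbb R_+^d$. Define $n_d^*(\gamma,\varepsilon)$ in the same way, with accuracy required at all $t\in[0,1]^d$ simultaneously.

Taking $\gamma=\varepsilon$ gives the Lévy distance between survival functions on the cube. If $S$ is $L$-Lipschitz in the direction $\mathbf 1$, accuracy implies $|\tilde S(t)-S(t)|\le\varepsilon+L\gamma$. Throughout, $\gamma,\varepsilon\in(0,1/8]$ and $\ell:=\log(1/\varepsilon)$.

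## 2 Study of the estimator

### 2.1 Assumptions and estimation procedure

Fix $\alpha>0$, $\sigma\ge1$, $K\ge1$, and integers $\Delta\ge0$, $\kappa\ge1$.

**(A1)** There is a graph on $[d]$ of degree at most $\Delta$ such that $Y_J$ and $Y_{J'}$ are independent whenever $J,J'$ are disjoint and not joined by an edge.

**(A2)** For every $J\subseteq[d]$, we have $|G_J(s)|\ge\prod_{j\in J}(K|s_j|^\alpha)^{-1}$ whenever $\Re s_j\ge\sigma$ for all $j\in J$.

**(A3)** Each $Y^{(j)}$ has a density $g_j$ with $g_j(y)\le Ky^{\alpha-1}$ on $(0,1]$.

**(A4)** Each $Y^{(j)}$ has a density $g_j$ with $\|(\delta_0-\delta_y)^{*\kappa}*g_j\|_{L^1}\le Ky^\alpha$ for $y\in(0,1]$.

Assumption (A2) is a quantitative condition of the same type as that of Dussap [2019, Proposition 2.10]. It allows zeros of the characteristic function. The letters $c,C$ and the symbol $\asymp$ refer to constants depending only on $(\alpha,\sigma,K,\Delta,\kappa)$, and never on $d$, $\gamma$ or $\varepsilon$.

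**Remark 2.1.** The four assumptions hold, with constants free of $d$, in the following cases.

1. The coordinates are i.i.d., with a density $g$ of bounded variation and $g(0+)>0$. Examples are the exponential, uniform and half-normal laws. Here $\alpha=\kappa=1$, and (A2) follows from $s\hat g(s)=g(0+)+\int_{(0,\infty)}e^{-sy}dg(y)$.

2. We have $Y^{(j)}=\sum_kA_{jk}\xi_k$ with i.i.d. $\Gamma(\alpha_0,1)$ variables $\xi_k$. Each row of $A$ has exactly $k_0$ non-zero entries, each column has at most $k_0$, and these entries lie in a fixed compact subset of $(0,\infty)$. This covers moving averages and locally shared delays. Here $\alpha=k_0\alpha_0$, and (A2) follows from $|1+\sum_jA_{jk}s_j|\le\prod_j(1+A_{jk}|s_j|)$. Conditions (A3) and (A4) hold for gamma densities, and their orders add under convolution.

**Profiles.** Fix an integer $\beta>\alpha$, and set $q=2+2/\alpha$ and $\eta=1/(2q)$, so that $\eta<\alpha$. Let $b_1$ be the distribution function of the mean of $\beta$ independent uniform variables on $[0,1]$. Let $a_1=0$ on $\mathbb R_-$, and put
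$$a_1(x)=b_1(x)+\int_0^x\frac{y^{\alpha-\eta-1}}{\Gamma(\alpha-\eta)}\,b_1(x-y)\,dy\quad(x>0),$$
$$b(v)=b_1(v/\gamma),\qquad a(v)=\gamma^\alpha a_1(v/\gamma).$$
Both $a$ and $b$ are non-decreasing and vanish on $\mathbb R_-$, and $b=1$ on $[\gamma,\infty)$. Thus
$$S_\gamma(t):=\mathbb E\prod_{j=1}^d\big(1-b(t_j-X^{(j)})\big)\quad\text{satisfies}\quad S(t)\le S_\gamma(t)\le S(t-\gamma\mathbf 1).\tag{2}$$

**Damped inversion.** For a small constant $\theta\in(0,1]$ and $z\in\mathbb C$, let
$$h_z:=\theta(1-z)a+zb .$$
Put $W_\emptyset=1$. For $J\ne\emptyset$ and $u\in\mathbb R^d$, put
$$W_J(z;u):=\frac1{(2\pi)^{|J|}}\int_{\mathbb R^J}\frac{\prod_{j\in J}e^{s_ju_j}\hat h_z(s_j)}{G_J(s)}\,d\omega,\qquad s_j=\sigma+i\omega_j .\tag{3}$$
Inversion along a shifted line is also used by Belomestny and Goldenshluger [2021]. Define real functions $T_k$ by
$$T(z;u):=\sum_{J\subseteq[d]}(-1)^{|J|}W_J(z;u)=\sum_{k=0}^dT_k(u)z^k .$$

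The statistic $T(1;t-Z)$ is the usual unbiased deconvolution estimator of $S_\gamma(t)$, and its variance can be exponential in $d$. For $z$ near $0$, the term $\theta a$ damps the vectors $X$ that have many coordinates below $t$. We extrapolate from there to $z=1$.

**Estimation procedure.** Let $\rho=2\log(4/\varepsilon)$ and $r=\lceil4e\sqrt{\rho(d\vee\rho)}\,\rceil$. With $L$ a Poisson variable of mean $\rho$, set
$$\Phi(u):=\sum_{k=0}^{r\wedge d}\mathbb P(k\le L\le r)\,T_k(u).$$
At a single point $t$, we use the empirical mean of the $\Phi(t-Z_i)$. For uniform estimation, we use a median of such means on a grid of mesh $\gamma$.

### 2.2 Non-asymptotic risk bounds

**Proposition 2.2.** *Assume (A2). If $0\le\theta\le c$, then for all $t\in[0,1]^d$ and every law of $X$,*
$$|\mathbb E\,\Phi(t-Z)-S_\gamma(t)|\le\varepsilon/2 .$$

**Proposition 2.3.** *Assume (A1)–(A3). Let $0<\theta\le c$ and $z_0=\theta\gamma^\alpha/4$. Then, in every dimension,*
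$$\mathbb E|T(z;v-Y)|^2\le1\qquad\text{for all }|z|\le z_0\text{ and }v\in(-\infty,1]^d.\tag{4}$$
*Consequently, for all $t\in[0,1]^d$ and every law of $X$,*
$$\big(\mathbb E\,\Phi(t-Z)^2\big)^{1/2}\le M:=\sum_{k=0}^{r\wedge d}\frac{(\rho/z_0)^k}{k!}.\tag{5}$$

### 2.3 Minimax sample size and convergence rates

Define
$$m:=\min\big\{d,\ \sqrt{d\ell},\ \ell\gamma^{-\alpha}\big\},\qquad\Psi:=\ell+m\log\Big(e+\frac{\ell}{m\gamma^\alpha}\Big).$$

**Theorem 2.4.** *Under (A1)–(A4), for every $d\ge1$ and all $\gamma,\varepsilon\le c$,*
$$e^{c\Psi}\le n_d(\gamma,\varepsilon)\le e^{C\Psi},\qquad d\,e^{c\Psi}\le n_d^*(\gamma,\varepsilon)\le d\,e^{C\Psi}.$$
*The upper bounds use only (A1)–(A3) and are attained by the procedure of Subsection 2.1. The lower bounds use only (A1) and (A4).*

There are three regimes:
$$\Psi\asymp\begin{cases}\ell+d\log(1/\gamma)&\text{if }d\le\ell,\\[2pt] \sqrt{d\ell}\,\log\big(e+\gamma^{-\alpha}\sqrt{\ell/d}\,\big)&\text{if }\ell\le d\le\ell\gamma^{-2\alpha},\\[2pt] \ell\gamma^{-\alpha}&\text{if }d\ge\ell\gamma^{-2\alpha}.\end{cases}$$
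In particular, $n_d(\gamma,\varepsilon)\le\varepsilon^{-C\gamma^{-\alpha}}$ for every $d$.

Let $\varepsilon_{n,d}:=\inf\{\varepsilon:n_d^*(\varepsilon,\varepsilon)\le n\}$ be the minimax error in Lévy distance.

**Corollary 2.5.** *Assume (A1)–(A4) with fixed constants. Then $\varepsilon_{n,d}\to0$ if and only if $n/d\to\infty$. Moreover, fix $\delta\in(0,1)$ and let $\Lambda=\log(n/d)$ be large enough.*

1. *If $d\le\sqrt\Lambda$, then $\log(1/\varepsilon_{n,d})\asymp\Lambda/d$.*
2. *If $\sqrt\Lambda\le d\le\Lambda^{2-\delta}$, then $\log(1/\varepsilon_{n,d})\asymp(\Lambda^2/d)^{1/3}$.*
3. *If $d\ge\Lambda^2$, then $\varepsilon_{n,d}\asymp(\log\Lambda/\Lambda)^{1/\alpha}$.*

**Remark 2.6.** The bounds match up to constants in the exponent, so they do not identify the exact polynomial rate for fixed $d$. They concern sample size only, and we make no claim about computing time.

## 3 Role of the assumptions

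### 3.1 Long-range dependence

Without (A1), the sample size remains subexponential in $d$, but it need not be bounded.

**Proposition 3.1.**

1. *Under (A2) alone, $n_d^*(\gamma,\varepsilon)\le d\exp\{C\ell+C\min(d,\sqrt{d\ell})\log(1/\gamma)\}$.*
2. *Let $k\ge1$ and $N\ge2$ be integers and $d=2^N-1$. There is a noise on $\mathbb R_+^d$ satisfying (A2)–(A4) with $\alpha=\sigma=\kappa=1$ and $K=2^{k+5}$, for which $n_d(1/8,1/8)\ge d^k/3$.*

We do not know the worst-case growth in $d$ under (A2)–(A4).

### 3.2 Direction of the noise

Definition 1.1 also makes sense for noise on $\mathbb R^d$. It applies as well to the distribution function $\mathbb P(X\le t)$, with the two shifts reversed. The following result is the analogue of the lower bound for bit flips recalled in the introduction.

**Proposition 3.2.** *There are numerical constants $\varepsilon_0,c_0>0$ such that $n_d(1/8,\varepsilon_0)\ge\exp(c_0d^{1/3})$ for all large $d$, in each of the following cases.*

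1. *The noise coordinates are i.i.d. standard Gaussian, or i.i.d. standard Laplace.*
2. *They are i.i.d. standard exponential, and the target is the distribution function instead of $S$.*

## 4 Proofs

### 4.1 Preliminary results

Put $\zeta(x)=\min(x^\eta,x^{\alpha-\beta})\le1$ and $\mathcal E(s)=\zeta(\gamma|s|)/|s|$. The constants in this subsection do not depend on $\theta$.

**Lemma 4.1.** *For $0<v\le1$, $\Re s>0$, $|z|\le z_0$ and $\lambda>0$,*
$$\gamma^\alpha b(v)\le a(v)\le Cb(v),\qquad a(v)\ge c\,v^\alpha\zeta(\gamma/v),\tag{6}$$
$$|s|^\alpha|\hat b(s)|\le C\gamma^{-\alpha}\mathcal E(s),\qquad|s|^\alpha|\hat h_z(s)|\le C\theta\,\mathcal E(s),\tag{7}$$
$$\|\mathcal E(\lambda+i\,\cdot)\|_{L^1}\le C,\qquad\|\mathcal E(\lambda+i\,\cdot)\|_{L^{q'}}\le C\lambda^{-1/q}\zeta(\gamma\lambda),\tag{8}$$
*where $1/q+1/q'=1$.*

*Proof.* Since $b_1$ is non-decreasing, $b_1(x)\le a_1(x)\le b_1(x)(1+Cx^{\alpha-\eta})$. For $0<x\le1$ we have $a_1(x)\ge b_1(x)\ge x^\beta$. For $x\ge1$ we have $a_1(x)\ge1+c(x-1)^{\alpha-\eta}\ge cx^{\alpha-\eta}$. Taking $x=v/\gamma$ gives (6).

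The bounds (7) follow from
$$\hat b(s)=\frac1s\Big(\frac{1-e^{-\gamma s/\beta}}{\gamma s/\beta}\Big)^\beta,\qquad\hat a(s)=\gamma^\alpha\big(1+(\gamma s)^{\eta-\alpha}\big)\hat b(s),$$
since $|\hat b(s)|\le C|s|^{-1}\min(1,|\gamma s|^{-\beta})$.

For the $L^1$ norm, the range $|\omega|\le\lambda$ contributes at most $2$, and the rest contributes at most $C\int_0^\infty\zeta(x)\,dx/x<\infty$. For $x\in\{\eta,\alpha-\beta\}$ we have $\mathcal E(s)\le\gamma^x|s|^{x-1}$ and $(1-x)q'>1$. The $L^{q'}$ norm is therefore at most $C(\gamma\lambda)^x\lambda^{-1/q}$ for both values of $x$. ∎

**Lemma 4.2.** *Assume (A2), and let $z\in\mathbb C$.*

1. *$W_J(z;u)=0$ if $u_j\le0$ for some $j\in J$.*
2. *$\mathbb E\,W_J(z;v-Y)=\prod_{j\in J}h_z(v_j)$ for all $v\in\mathbb R^d$.*
3. *If also (A3) holds, $|z|\le z_0$ and $v\le\mathbf 1$, then for every $j\in J$,*
$$\mathbb E|W_J(z;v-Y)|^2\le(C_1\theta)^{2|J|}a(v_j).$$

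*Proof.* The function $F(s):=\prod_{j\in J}\hat h_z(s_j)/G_J(s)$ is holomorphic where all $\Re s_j\ge\sigma$. There it is bounded by a multiple of $\prod_j|s_j|^{\alpha-\beta-1}$, with a factor depending on $z$, $\gamma$ and $J$. So each line of integration in (3) can be moved to any abscissa larger than $\sigma$. If $u_j\le0$, sending the $j$-th abscissa to infinity proves 1. Point 2 follows from Fubini's theorem and Laplace inversion.

For 3, we may assume $v_j>0$, by point 1. Use the abscissa $\sigma/v_j$ for $s_j$ and the abscissa $\sigma$ for the other variables. For $u\le v$,
$$|W_J(z;u)|\le e^{\sigma|J|}H(u_j),\qquad H(x):=\int_{\mathbb R^{J\setminus\{j\}}}\Big|\int_{\mathbb R}e^{i\omega_jx}F(s)\,d\omega_j\Big|\,d\omega_{J\setminus\{j\}}.$$
This majorant involves only one coordinate of $u$, so only the marginal law of $Y^{(j)}$ will be needed. The inequalities of Minkowski and Hausdorff–Young, together with (A2), (7) and (8), give
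$$\|H\|_{L^q}\le(C\theta)^{|J|}\,v_j^{1/q}\zeta(\gamma/v_j).$$
Since $Y\ge0$, we can take $u=v-Y$. By point 1, only the event $Y^{(j)}<v_j$ contributes. We apply (A3) and Hölder's inequality with the conjugate exponents $q/2$ and $\alpha+1$:
$$\mathbb E|W_J(z;v-Y)|^2\le C^{|J|}\int_0^{v_j}H(v_j-y)^2y^{\alpha-1}dy\le C^{|J|}\|H\|_{L^q}^2\,v_j^{\alpha-2/q}.$$
Here we used $(\alpha-1)(\alpha+1)>-1$. The right side is at most $(C\theta)^{2|J|}v_j^\alpha\zeta(\gamma/v_j)^2$. We conclude with (6) and $\zeta\le1$. ∎

### 4.2 Upper bounds of Section 2

*Proof of Proposition 2.2.* Condition on $X$ and put $v=t-X\le\mathbf 1$. By (6), $\theta a(v_j)\le b(v_j)$ for small $\theta$. By Lemma 4.2,
$$\mathbb E[T(z;t-Z)\mid X]=\prod_{j=1}^d\Big[1-b(v_j)+(1-z)\big(b(v_j)-\theta a(v_j)\big)\Big]=\sum_{i=0}^d\pi_i(1-z)^i .$$
Here $\pi_i\ge0$, $\sum_i\pi_i\le1$ and $\pi_0=\prod_j(1-b(v_j))$. Identifying the coefficients of $z^k$ gives
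$$\mathbb E[\Phi(t-Z)\mid X]=\sum_i\pi_iP(i),\qquad P(i):=\mathbb E\Big[\mathbb 1_{L\le r}\sum_{k\le L}(-1)^k\binom ik\Big].$$
We have $P(0)=\mathbb P(L\le r)$ and, for $1\le i\le d$,
$$P(i)=e^{-\rho}\sum_{l\le r}\binom{i-1}l\frac{(-\rho)^l}{l!}.$$
Without the restriction $l\le r$, this sum is the Laguerre polynomial of degree $i-1$ at $\rho$. Its modulus is at most $e^{\rho/2}$ [Abramowitz and Stegun, 1972, 22.14.12]. For $l>r$,
$$\frac{\rho^l}{l!}\le\Big(\frac{e\rho}l\Big)^l\le4^{-l},\qquad\binom{i-1}l\frac{\rho^l}{l!}\le\Big(\frac{e^2d\rho}{l^2}\Big)^l\le16^{-l}.$$
Hence $|P(i)-\mathbb 1_{i=0}|\le e^{-\rho/2}+e^{-\rho}\le\varepsilon/2$ for all $i\le d$. Since $\mathbb E\pi_0=S_\gamma(t)$, the result follows. ∎

*Proof of Proposition 2.3.* Fix $z$ and $v$, and write $W_J=W_J(z;v-Y)$. For $U,V\subseteq[d]$, define the real numbers
$$w(U):=\sum_{J\cup J'=U}(-1)^{|J|+|J'|}\,\mathbb E\,W_J\overline{W_{J'}},$$
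$$\Xi(V):=\mathbb E\Big|\sum_{J\subseteq V}(-1)^{|J|}W_J\Big|^2=\sum_{U\subseteq V}w(U).$$
We must show that $\Xi([d])\le1$.

*Step 1: bounds on the weights.* By (6) and the choice of $z_0$, we have $|h_z(v_j)-\theta a(v_j)|\le\theta a(v_j)/2$. For $U\neq\emptyset$, the sum defining $w(U)$ has $3^{|U|}$ terms. If $J$ or $J'$ is empty, we use point 2 of Lemma 4.2. Otherwise we use the Cauchy–Schwarz inequality and point 3. Since $a$ is non-decreasing and $a(1)\le C$, we obtain for small $\theta$
$$|w(U)|\le(C_2\theta)^{|U|}\,a\big(\max_{i\in U}v_i\big).\tag{9}$$
Singletons have a non-positive weight. Indeed, for small $\theta$,
$$w(\{j\})=-2\Re h_z(v_j)+\mathbb E|W_{\{j\}}|^2\le(-\theta+C_1^2\theta^2)\,a(v_j)\le-\tfrac\theta2\,a(v_j).\tag{10}$$

*Step 2: a recursion.* Suppose that $J$ and $J'$ are disjoint and not joined by an edge. Then $G_{J\cup J'}=G_JG_{J'}$, so $W_{J\cup J'}=W_JW_{J'}$. Using (A1) again, $w(U\cup U')=w(U)w(U')$ for every such pair $U,U'$.

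Let $\bar U$ denote $U$ together with its neighbours. For $j\in V$, we sort the subsets of $V$ containing $j$ by the connected component of $j$:
$$\Xi(V)=\Xi(V\setminus\{j\})+\sum_{\substack{j\in U\subseteq V\\U\text{ connected}}}w(U)\,\Xi(V\setminus\bar U).\tag{11}$$
A connected set of size $k$ containing $j$ is the range of a walk of length $2(k-1)$ from $j$. So there are at most $(\Delta+1)^{2k}$ such sets. Put $x=(\Delta+1)^22^{\Delta+1}C_2\theta$.

*Step 3: ratios.* We claim that $\Xi(V)>0$ and
$$\tfrac12\le\Xi(V)/\Xi(V\setminus\{j\})\le2\qquad\text{for all }j\in V.$$
We use the classical induction for polymer partition functions; see Scott and Sokal [2005]. We have $\Xi(\emptyset)=1$. Assume the claim for sets smaller than $V$. The set $V\setminus\bar U$ is obtained from $V\setminus\{j\}$ by deleting fewer than $(\Delta+1)|U|$ points. By (9) and (11),
$$\Big|\frac{\Xi(V)}{\Xi(V\setminus\{j\})}-1\Big|\le a(1)\sum_{k\ge1}x^k\le\frac12$$
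for small $\theta$. This proves the claim.

*Step 4: removing the largest coordinate.* Now choose $j\in V$ with $v_j$ maximal. Then every term of (11) is controlled by the same factor $a(v_j)$. For $U=\{j\}$, we use (10) and $\Xi(V\setminus\bar U)\ge2^{-\Delta}\Xi(V\setminus\{j\})$. For the other sets we use (9). This gives
$$\frac{\Xi(V)}{\Xi(V\setminus\{j\})}-1\le a(v_j)\Big(-\frac{\theta}{2^{\Delta+1}}+\sum_{k\ge2}x^k\Big)\le0$$
for small $\theta$, because the last sum is $O(\theta^2)$. Removing the coordinates in decreasing order of $v_j$ yields $\Xi([d])\le\Xi(\emptyset)=1$, which is (4).

Averaging (4) over $|z|=z_0$ and over $X$ gives $\mathbb E\,T_k(t-Z)^2\le z_0^{-2k}$. Since $\mathbb P(L\ge k)\le\mathbb E\binom Lk=\rho^k/k!$, we obtain (5). ∎

*Proof of the upper bounds in Theorem 2.4.* Fix a constant $\theta>0$ for which both propositions hold. Let $r_0=r\wedge d\asymp\min(d,\sqrt{d\ell})$. From (5),
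$$M\le e^{\rho/z_0}\qquad\text{and}\qquad M\le e^{r_0}\Big(1\vee\frac{\rho}{r_0z_0}\Big)^{r_0}.$$
We use the first bound if $m=\ell\gamma^{-\alpha}$, and the second otherwise. In both cases $\log M\le C\Psi$.

By Chebyshev's inequality and Proposition 2.2, the mean of $\lceil16M^2/\varepsilon^2\rceil$ copies of $\Phi(t-Z)$ is within $\varepsilon$ of $S_\gamma(t)$ with probability at least $3/4$. With (2), this bounds $n_d$.

For $n_d^*$, take the grid $\{k\gamma\wedge1:1\le k\le\lceil1/\gamma\rceil\}^d$. At each grid point, take the median of $\lceil8\log(4\lceil1/\gamma\rceil^d)\rceil$ independent such means. By Lemma A.1(3) and a union bound, all these medians are within $\varepsilon$ of $S_\gamma$ with probability at least $3/4$.

For $t\in[0,1]^d$, use a grid point $t'$ with $t\le t'\le t+\gamma\mathbf 1$. By (2), $S(t+\gamma\mathbf 1)\le S_\gamma(t')\le S(t-\gamma\mathbf 1)$, so the estimator is accurate at $t$.

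Finally, $x\mapsto x\log(e+y/x)$ is increasing for each $y>0$, and $1\le m\le d$. Therefore
$$\alpha\log(1/\gamma)\le\Psi\le C\big(\ell+d\log(1/\gamma)\big).\tag{12}$$
The first inequality shows that the total sample size is at most $de^{C\Psi}$. ∎

### 4.3 Lower bounds and rates of Section 2

For a polynomial $f$, let $\|f\|_1$ be the sum of the moduli of its coefficients. Results like the next lemma are known [Erdélyi, 2016]. We include a proof using the nodes of Špalek [2008].

**Lemma 4.3.** *For $p\in(0,1]$ there is an integer $C_0\ge2$ with the following property. For each $k\ge1$, some real polynomial $F_k$ of degree at most $C_0k^2$ has a zero of order at least $k$ at $1$, and satisfies $\|F_k\|_1\le1$ and $F_k(1-p)\ge1/C_0$. One can take $F_1(x)=(1-x)/2$.*

*Proof.* Let $E=\{2\}\cup\{j^2:1\le j\le k\}$. Let $(c_i)_{i\in E}$ be the Lagrange weights such that $P(0)=\sum_{i\in E}c_iP(i)$ whenever $\deg P\le k$. Then
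$$|c_{j^2}|=\frac{2}{|j^2-2|}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{|j^2-2|},\qquad|c_2|\le\prod_{j\ge2}\Big(1-\frac2{j^2}\Big)^{-1}.$$
So $\sum_i|c_i|\le C'$ for a numerical constant $C'$. Choose an integer $l\ge1$ with $C'(1-p)^l\le1/2$, and for $k\ge2$ put
$$F_k(x)=\frac{1-\sum_{i\in E}c_ix^{li}}{1+C'}.$$
The interpolation identity shows that its derivatives of orders $0,\dots,k$ vanish at $1$. The other properties hold for $C_0$ large enough. ∎

**A pair of hypotheses.** Consider $D$ independent noise coordinates and two laws $\mu_0,\mu_1$ on $[1/4,\infty)$. Suppose that $\mu_0$ is carried by $[1/2+\gamma,\infty)$. Suppose that $\mu_1$ gives mass $1-p$ to this half-line and mass $p$ to $[1/4,1/2-\gamma)$.

Let $f(x)=\sum_if_ix^i$ have degree at most $D$, with $f(1)=0$ and $\|f\|_1\le1$. Write $f_i=\pi_i^+-\pi_i^-$ for two probability vectors $\pi^\pm$ on $\{0,\dots,D\}$. Define laws $H_\pm$ on $\mathbb R_+^D$ as follows. Draw $i$ from $\pi^\pm$ and then a uniform $i$-subset of $[D]$. Draw the coordinates independently, from $\mu_1$ on this subset and from $\mu_0$ elsewhere.

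The survival functions of $H_\pm$ take constant values $S_\pm$ on $[1/2-\gamma,1/2+\gamma]^D$, and
$$S_+-S_-=f(1-p).\tag{13}$$
Let $P_\pm$ be the corresponding laws of the observation. We expand $\mu_1=\mu_0+(\mu_1-\mu_0)$. A given $l$-set lies in a uniform $i$-set with probability $\binom il/\binom Dl$. Hence
$$P_+-P_-=\sum_{l=0}^D\frac{f^{(l)}(1)}{l!}\,Q_l,\qquad Q_l:=\binom Dl^{-1}\sum_{|I|=l}\ \bigotimes_{j\in I}\big((\mu_1-\mu_0)*g_j\big)\bigotimes_{j\notin I}(\mu_0*g_j).\tag{14}$$
For $l\ge1$, the coefficients satisfy
$$\frac{|f^{(l)}(1)|}{l!}\le\|f\|_1\Big(\frac{e\deg f}l\Big)^l.\tag{15}$$

*Proof of the lower bounds in Theorem 2.4.*

*Step 1: reduction to independent coordinates.* The graph has an independent set $I$ of size at least $d/(\Delta+1)$. The $Y^{(j)}$, $j\in I$, are mutually independent. Let the coordinates of $X$ outside $I$ be i.i.d. uniform on $[1,1+R]$ and independent of $X_I$.

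The total variation norm between the laws of $Z$ and $(Z_I,X_{I^c})$ is at most $2\,\mathbb E\min(1,\sum_jY^{(j)}/R)$. This tends to $0$ as $R\to\infty$. We can thus simulate the coordinates outside $I$ and set $t_j=0$ there. This turns any estimator as in Definition 1.1 into a randomized estimator for $X_I$, with success probability at least $2/3$.

Replacing $d$ by $|I|$ changes $d$ and $\Psi$ by bounded factors, which are absorbed when $\varepsilon$ is small. So we assume from now on that the coordinates are independent and that the success probability is at least $2/3$.

*Step 2: a hard pair.* Put $x_i=1/2-2\gamma+3\gamma i$ for $0\le i\le\kappa$, and
$$\mu_1=2^{1-\kappa}\sum_{i\text{ even}}\binom\kappa i\delta_{x_i},\qquad\mu_0=2^{1-\kappa}\sum_{i\text{ odd}}\binom\kappa i\delta_{x_i}.$$
Then $p=2^{1-\kappa}$. By (A4), $\|Q_l\|\le\tau^l$ with $\tau=K(3\gamma)^\alpha$.

Let $N_0=\lfloor\ell/(2\log C_0)\rfloor\asymp\ell$. For $k\ge1$ and $1\le N\le N_0$, let $f$ be the multiple of $F_k^N$ such that $f(1-p)=32\varepsilon$. Since $F_k(1-p)^N\ge\sqrt\varepsilon$, we have $\|f\|_1\le32\sqrt\varepsilon\le1$. The degree of $f$ is at most $C_0Nk^2$, and $f$ vanishes to order at least $Nk$ at $1$. If $eC_0k\tau\le1/e$, then (14) and (15) give
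$$\|P_+-P_-\|\le64\sqrt\varepsilon\,(eC_0k\tau)^{Nk}.$$

We distinguish two cases.

- If $d\ge C_0N_0$, take $N=N_0$, $k=\lfloor\min\{\sqrt{d/(C_0N_0)},\,1/(e^2C_0\tau)\}\rfloor$ and $D=C_0Nk^2$. For small $\gamma$ we have $k\ge1$. Moreover $Nk\asymp m$ and $1/(k\tau)\asymp\ell/(m\gamma^\alpha)$.
- If $d<C_0N_0$, take $k=1$ and $D=N=d\wedge N_0\asymp d$, and use the second inequality of (12).

In both cases, for small $\gamma$ and $\varepsilon$,
$$S_+-S_-=32\varepsilon,\qquad\|P_+-P_-\|\le e^{-2c\Psi},\qquad D\le\min(d,C\Psi^2).\tag{16}$$
Set the remaining coordinates of $X$ equal to $1$. An estimator accurate at $\frac12\mathbf 1$ distinguishes $H_+$ from $H_-$. Lemma A.1(1) gives $n\ge\frac23e^{2c\Psi}$, which proves the bound on $n_d$.

*Step 3: the factor $d$.* Take $B=\lfloor d/D\rfloor$ disjoint blocks of $D$ coordinates. For $\vartheta\in\{+,-\}^B$, generate $X$ by choosing a uniform block $i$, filling it according to $H_{\vartheta_i}$, and setting all other coordinates to $1$. Changing one sign changes the law of $Z$ by at most $e^{-2c\Psi}/B$ in norm.

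For $\mathcal A\subseteq[B]$, let $t_{\mathcal A}$ equal $1/2$ on the blocks in $\mathcal A$ and $0$ elsewhere. The survival function under $\vartheta$ takes the same value at $t_{\mathcal A}\pm\gamma\mathbf 1$, namely
$$S^\vartheta(\mathcal A):=1-\frac1B\sum_{i\in\mathcal A}(1-S_{\vartheta_i}).$$
Given an estimator $\tilde S$, choose $\tilde\vartheta$ such that $|\tilde S(t_{\mathcal A})-S^{\tilde\vartheta}(\mathcal A)|\le\varepsilon$ for all $\mathcal A$. Choose it arbitrarily if this is impossible.

When $\tilde S$ is uniformly accurate, $|S^\vartheta(\mathcal A)-S^{\tilde\vartheta}(\mathcal A)|\le2\varepsilon$ for all $\mathcal A$. Apply this to $\{i:\vartheta_i=+,\ \tilde\vartheta_i=-\}$ and to the set with the signs reversed. By (16), $\tilde\vartheta$ then makes at most $B/8$ errors.

The expected number of errors is thus at most $B(\frac13+\frac23\cdot\frac18)=\frac{5B}{12}$. Lemma A.1(2) gives
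$$n\ge\frac B3\,e^{2c\Psi}\ge\frac d{6D}\,e^{2c\Psi}\ge d\,e^{c\Psi},$$
because $D\le C\Psi^2$ and $\Psi\ge\ell$ is large. ∎

*Proof of Corollary 2.5.* Take $\gamma=\varepsilon$. The quantity $n_d^*(\varepsilon,\varepsilon)$ is non-increasing in $\varepsilon$, and
$$\ell\le\Psi\le C\min\{d\ell,\ d^{1/2}\ell^{3/2},\ \ell\varepsilon^{-\alpha}\}.$$
With Theorem 2.4, this gives the first assertion. We also have $\Psi\ge c\,\ell\min(d,\sqrt{d\ell})$ when $d\le\varepsilon^{-\alpha/2}$, and $\Psi\ge\ell\varepsilon^{-\alpha}$ when $d\ge\ell\varepsilon^{-2\alpha}$.

In the three cases, take respectively
$$\ell=x\Lambda/d,\qquad\ell=x(\Lambda^2/d)^{1/3},\qquad\varepsilon^{-\alpha}=x\Lambda/\log\Lambda,$$
with $x>0$ fixed. For large $\Lambda$, the bounds above give $\Psi\le Cx\Lambda$ if $x\le1$, and $\Psi\ge cx\Lambda$ if $x\ge1$. Hence $n_d^*\le n$ for a small constant $x$, and $n_d^*>n$ for a large one. ∎

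### 4.4 Proofs of Section 3

*Proof of Proposition 3.1.* For point 1, take $\theta=0$, so that $T_k=(-1)^k\sum_{|J|=k}W_J(1;\cdot)$. By (A2), (7) and (8), $|W_J(1;u)|\le(C\gamma^{-\alpha})^{|J|}$ for $u\le\mathbf 1$. With $r_0=r\wedge d$,
$$|\Phi(u)|\le(C\gamma^{-\alpha})^{r_0}\sum_{k\ge0}\frac{(\rho d)^k}{(k!)^2}\le(C\gamma^{-\alpha})^{r_0}e^{2\sqrt{\rho d}}.$$
Since $\sqrt{\rho d}\le\rho+r_0$, we conclude with Proposition 2.2 and the median argument of Subsection 4.2.

For point 2, index the coordinates by $\mathbb F_2^N\setminus\{0\}$. Let $\mathcal M$ be the whole space $\mathbb F_2^N$ with probability $2^{-kN}$, and a uniform linear hyperplane otherwise. Set
$$Y^{(j)}=\xi_j+\mathbb 1_{j\notin\mathcal M}V_j,$$
where the $\xi_j$ are standard exponential, the $V_j$ are uniform on $[R,2R]$, and $\mathcal M$ and all these variables are independent. The exponential component gives (A3) and (A4).

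If $|J|<N$, a uniform hyperplane contains $J$ with probability at least $2^{-|J|-1}$. If $|J|\ge N$, then $2^{-kN}\ge2^{-k|J|}$. So $\mathbb P(J\subseteq\mathcal M)\ge2^{-(k+3)|J|}$ for all $J$. When all $\Re s_j\ge1$,
$$\Big|G_J(s)\prod_{j\in J}(1+s_j)-\mathbb P(J\subseteq\mathcal M)\Big|\le e^{-R}.$$
Thus (A2) holds with $K=2^{k+5}$ for $R$ large.

Fix a hyperplane $H$ and let $A_i$ be a uniform subspace of dimension $i$. It lies in $H$ with probability $p_i=(2^{N-i}-1)/(2^N-1)\le2^{-i}$. Otherwise $A_i\cap H$ has dimension $i-1$. In either case, $A_i\cap H$ is uniform among the subspaces of $H$ of its dimension.

Define $f_0=1$ and $f_{i+1}=-f_ip_i/(1-p_{i+1})$ for $i<N$. Then
$$\sum_{i=0}^Nf_i\operatorname{Law}(A_i\cap H)=0\qquad\text{for every hyperplane }H.$$
In particular $\sum_if_i=0$. Also $|f_{i+1}|\le2^{1-i}|f_i|$, so $\sum_i|f_i|\le7$. The normalized positive and negative parts of $(f_i)$ therefore define two laws for a random subspace $A$. They induce the same law of $A\cap H$ for every $H$, while the probabilities of $A=\{0\}$ differ by at least $2/7$.

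Put $X^{(j)}=1/4$ for $j\in A$ and $X^{(j)}=3/4$ otherwise. The two survival functions are constant on $[3/8,5/8]^d$, and they differ there by at least $2/7>2/8$.

Given $\mathcal M=H$, replacing $Z^{(j)}$ by $Y^{(j)}$ for all $j\notin H$ changes the law of $Z$ by $O(d/R)$. The modified vector depends on $X$ only through $A\cap H$. For $R$ large, the two laws of $Z$ are therefore within $3\cdot2^{-kN}$ in norm. Lemma A.1(1) gives $n_d\ge2^{kN}/3$. ∎

*Proof of Proposition 3.2.* In case 1, take $\mu_1=\delta_{1/4}$ and $\mu_0=\delta_{3/4}$. In case 2, exchange them. Then (13) holds with $p=1$ for the relevant target. In each case,
$$\chi^2:=\int\frac{(\mu_1*g-\mu_0*g)^2}{\mu_0*g}<\infty,$$
where $g$ is the marginal noise density.

Take $D=d$ and $f=F_k$, with $k=\lfloor c_1d^{1/3}\rfloor$. The terms of $Q_l$ have orthogonal densities in $L^2((\mu_0*g)^{\otimes d})$. Hence
$$\|Q_l\|\le\chi^l\binom dl^{-1/2}\le\big(\chi\sqrt{l/d}\,\big)^l.$$
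For small $c_1$, we have $\deg f\le d$, and (14) and (15) give
$$\|P_+-P_-\|\le\sum_{l\ge k}\big(eC_0\chi k^{3/2}d^{-1/2}\big)^l\le2^{1-k}.$$
The targets differ by at least $1/C_0$. We take $\varepsilon_0=1/(4C_0)$ and apply Lemma A.1(1). ∎

## A Standard inequalities

The first two points are the lemmas of Le Cam and Assouad [Tsybakov, 2009, Theorems 2.2 and 2.12], combined with $\|P^{\otimes n}-Q^{\otimes n}\|\le n\|P-Q\|$. They also hold for randomized procedures. The third follows from Hoeffding's inequality.

**Lemma A.1.**

1. *For any test between $P$ and $Q$ based on $n$ observations, the two error probabilities sum to at least $1-n\|P-Q\|/2$.*
2. *Suppose that $\|P_\vartheta-P_{\vartheta'}\|\le\delta$ whenever $\vartheta,\vartheta'\in\{+,-\}^B$ differ in one place. Then any estimator of $\vartheta$ based on $n$ observations makes, for some $\vartheta$, at least $\frac B2(1-n\delta/2)$ errors in expectation.*
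3. *If each of $N$ independent variables lies in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-N/8}$.*

## References

- M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1972.
- D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Annals of Statistics*, 49, 2021.
- D. Belomestny, M. Trabs, and A. B. Tsybakov. Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli*, 25, 2019.
- F. Comte and C. Lacour. Anisotropic adaptive kernel deconvolution. *Annales de l'IHP, Probabilités et Statistiques*, 49, 2013.
- I. Dattner, A. Goldenshluger, and A. Juditsky. On deconvolution of distribution functions. *Annals of Statistics*, 39, 2011.
- A. De, R. O'Donnell, and R. A. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
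- F. Dussap. Anisotropic multivariate deconvolution using projection on the Laguerre basis. Preprint hal-02400684v1, 2019.
- T. Erdélyi. Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1. *Acta Arithmetica*, 172, 2016.
- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1991.
- A. Kalavasis, P. K. Kothari, S. Li, and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.
- O. Lepski and T. Willer. Oracle inequalities and adaptive estimation in the convolution structure density model. *Annals of Statistics*, 47, 2019.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.
- G. Mabon. Adaptive deconvolution on the non-negative real line. *Scandinavian Journal of Statistics*, 44, 2017.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
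- A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017. arXiv:1702.05574.
- A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, 2005.
- C. Scricciolo. Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760, 2026.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
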